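# A Square-Root Law, up to Logarithms, for Binary Classification from Multi-Modal Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multi-modal Mahalanobis metric with $m$ modalities of dimension $d$ has $D\asymp md^2$ parameters. We ask how well two classes can be learned from $n$ examples when some such metric has pairwise hinge risk at most $\eta$. We show that the minimax classification error is of order
$$\min\{1,\ \sqrt\eta+\sqrt D/n,\ \eta+D/n\},$$
up to a factor $\log D$ in the term $\sqrt D/n$. For $\eta=0$, the sample size is therefore governed by the square root of the number of parameters. The upper bound holds for every $D$-dimensional linear family of symmetric pair functions, with no norm constraint. When the pair features are bounded and the comparison metric has norm at most a given $B$, we attain $\sqrt\eta+\sqrt D/n$, up to logarithmic factors, in time polynomial in $n$ and $\log B$ in the real-number model. This algorithm also applies to kernelized modalities, with $D$ replaced by an effective dimension. The classifiers are not nearest neighbor rules.

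## 1 Introduction

When objects are observed through several channels, such as sound, text and images, it is natural to learn one distance per channel and add the results [19]. Lei and Ying [17] analyzed this model. Extending the single-modal work of Cao et al. [5], they bounded the pairwise risk of the learned metric by Rademacher complexities. They left two questions open: what a good multi-modal metric guarantees for classification, and what happens when the modalities are described by kernels.

Guarantees for classifiers built from similarity functions were developed in [1, 3, 9], and for combinations of kernels in [16]. The closest to our question is that of Guo and Ying [9]. They bound the risk of a linear classifier by the empirical error of a learned similarity, plus a norm-dependent term of order $n^{-1/2}$. The classifier-based bounds of Verma and Branson [23] grow with the number of matrix entries, and the bounds for learning from triplets in [14, 22] also follow the degrees of freedom. The later multi-modal analyses [13, 25] again use Rademacher complexities.

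Two elementary arguments give further benchmarks. Fixing one argument of the distance produces a linear classifier with $D\asymp md^2$ parameters. Also, if a metric has zero pairwise risk, the bisector of two typical points with opposite labels separates the classes in $\mathbb R^{md}$. At zero risk, these arguments give error $\varepsilon$ from about $md^2/\varepsilon$ and $md/\varepsilon$ examples, respectively.

We show that the correct order is $d\sqrt m/\varepsilon$, up to one logarithm. This is a special case of a law for all linear families of symmetric pair functions, where no bisector argument is available: $O(\sqrt D\log D/\varepsilon)$ examples suffice. For multi-modal metrics we determine the minimax error at every level $\eta$ of pairwise hinge risk, up to the same logarithm (Theorems 5 and 6). Our main result, Theorem 9, attains the square-root rate in polynomial time for bounded features, at the cost of further logarithms. In finite dimension, the norm bound on the comparison metric affects only the running time, and only through its logarithm. The theorem also covers kernels, so it addresses both questions of [17] for binary labels.

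Several ingredients come from elsewhere. Rescaling features to obtain a bound free of margins is Forster's idea [8], although his theorem alone gives a capacity bound of order $D$ here. We use the reweighting of Cohen et al. [6] together with Rademacher chaos, which was used for kernel learning in [24] and suggested as a tool in [17]. The minimax learner is a variant of the one-inclusion predictor [11, 12]. The efficient learner borrows from private query release [10, 15] the principle that a noisy threshold test costs little unless it fires. We measure this cost by the leave-one-out divergence of [7]. Our algorithm corrects first and second moments together, under a potential that limits the number of corrections to a small fraction of the number of points.

Section 2 sets up the problem, and Section 3 proves the minimax bounds. Section 4 gives the polynomial-time learner and examples. Section 5 discusses consequences, and Section 6 lists what remains open.

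**Notations.** We write $\mathbb N_n=\{1,\dots,n\}$, $[t]_+=\max(t,0)$ and $\operatorname{sgn}(0)=1$. The symbol $\|\cdot\|$ denotes a Hilbert space norm, and $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ denote the Frobenius and operator norms. The letters $c,C$ stand for positive absolute constants that may change between occurrences. For $y\in\{\pm1\}^k$ and a pair $e=\{i,j\}$ of distinct indices, put $\chi_e=y_iy_j$.

## 2 Formulation of the classification problem

Let $\boldsymbol z=((x_i,y_i))_{i\in\mathbb N_n}$ be drawn independently from a distribution $\rho$ on $\mathcal X\times\{\pm1\}$. A *pair model* is a measurable map $v$ from $\mathcal X\times\mathcal X$ to a separable Hilbert space $\mathcal H$, with $v(x,x')=v(x',x)$. Each $w\in\mathcal H$ defines $F_w(x,x')=\langle w,v(x,x')\rangle$. Its pairwise risk and empirical error are
$$\mathcal E(w)=\mathbb E\,[1-yy'F_w(x,x')]_+,\qquad \mathcal E_{\boldsymbol z}(w)=\frac1{n(n-1)}\sum_{i\ne j}[1-y_iy_jF_w(x_i,x_j)]_+,$$
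where $(x,y)$ and $(x',y')$ are independent with law $\rho$.

In the multi-modal model, $x=(x^1,\dots,x^m)$ with $x^l\in\mathbb R^d$. The parameter $w=(b,M^1,\dots,M^m)$ consists of an offset and $m$ symmetric matrices, and
$$F_w(x,x')=b-d_M(x,x'),\qquad d_M(x,x')=\sum_{l=1}^m(x^l-x'^l)^\top M^l(x^l-x'^l).\tag{1}$$
This pair model has dimension $D=md(d+1)/2+1$, and $\mathcal E$, $\mathcal E_{\boldsymbol z}$ are exactly the errors studied in [17]. Our upper bounds allow indefinite $M^l$. Our lower bound uses only positive semi-definite (PSD) matrices.

A *learner* maps $\boldsymbol z$, possibly at random, to an arbitrary classifier $h_{\boldsymbol z}:\mathcal X\to\{\pm1\}$. It is judged by the classification error
$$\mathcal R(h)=\Pr\{h(x)\ne y\}.$$

## 3 Minimax errors and the capacity of pair models

We first develop a certificate that a labeling has large hinge loss. It is used both here and in Section 4.

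Let $(v_e)_{e\in E}$ be a finite family in $\mathcal H$, and let $\lambda>0$. For weights $\omega\in(0,1]^E$, define $\Phi:\mathcal H\to\mathbb R^E$ by $(\Phi w)_e=\omega_e\langle w,v_e\rangle$, and put
$$K_\omega=\Phi\Phi^*,\qquad S_\omega=\Phi^*\Phi=\sum_e\omega_e^2\,v_e\otimes v_e,\qquad P=K_\omega(K_\omega+\lambda I)^{-1}.$$
Then $0\preceq P\preceq I$ and $\operatorname{Tr}P\le\dim\mathcal H$. The next lemma is a ridge version of the reweighting in [6].

**Lemma 1.** *Let $0<\tau<1$. Start from $\omega=\mathbf 1$ and, while some $e$ has $P_{ee}>\tau$, halve $\omega_e^2$. This process stops within $(2/\tau)\log\det(I+K_{\mathbf 1}/\lambda)$ steps. At the end, $\sum_{e'}P_{ee'}^2\le\tau$ for every $e$, and at most $2\operatorname{Tr}(P)/\tau$ weights differ from $1$.*

*Proof.* We have $P_{ee}=\omega_e^2\langle v_e,(S_\omega+\lambda I)^{-1}v_e\rangle$. A step at $e$ multiplies $\det(I+K_\omega/\lambda)=\det(I+S_\omega/\lambda)\ge1$ by $1-P_{ee}/2\le\exp(-\tau/2)$. This bounds the number of steps.

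By the Sherman–Morrison formula, the step replaces $P_{ee}$ by $P_{ee}/(2-P_{ee})>\tau/2$. It does not decrease any other diagonal entry, because $S_\omega$ decreases. Hence every modified index ends with $P_{ee}>\tau/2$, which bounds their number. Finally, $(P^2)_{ee}\le P_{ee}\le\tau$. □

**Lemma 2.** *Let $\chi\in\{\pm1\}^E$, and let $N_1$ be the number of weights equal to $1$. Suppose that $G\in\mathbb R^E$ satisfies $1/8\le\chi_eG_e\le5/2$ for all $e$, and $\|PG\|_\infty\le1/16$. Then every $w\in\mathcal H$ satisfies*
$$\sum_{e\in E}[1-\chi_e\langle w,v_e\rangle]_+\ \ge\ \frac{N_1}{48}-\sqrt{\lambda|E|}\,\|w\|.$$

*Proof.* The numbers $\alpha_e=\chi_e(G-PG)_e$ lie in $[1/16,3]$. The singular values of $(I-P)\Phi$ have the form $\lambda s/(s^2+\lambda)\le\sqrt\lambda/2$. Therefore
$$\sum_e\omega_e\alpha_e\chi_e\langle w,v_e\rangle=\langle(I-P)\Phi w,G\rangle\le\tfrac54\sqrt{\lambda|E|}\,\|w\|.$$
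It follows that
$$3\sum_e[1-\chi_e\langle w,v_e\rangle]_+\ge\sum_e\omega_e\alpha_e(1-\chi_e\langle w,v_e\rangle)\ge\frac{N_1}{16}-\tfrac54\sqrt{\lambda|E|}\,\|w\|.\qquad\square$$

For the rest of this section, assume $\dim\mathcal H\le D$ with $D\ge2$. Given $x_1,\dots,x_k$, define
$$\ell(y)=\min_w\sum_{i<j}[1-y_iy_jF_w(x_i,x_j)]_+,\qquad y\in\{\pm1\}^k.\tag{2}$$
The minimum is attained, since this is a linear program bounded below.

**Lemma 3.** *For every $t\ge0$, the set $\{y:\ell(y)\le t\}$ has VC dimension at most*
$$C\min\{\sqrt D\log D+\sqrt t,\ D+t/k\}.$$

*Proof.* Let $U\subset\mathbb N_k$ be shattered, with $s=|U|\ge3$. Choose $2^s$ members of the set with distinct restrictions to $U$, and choose a minimizer $w$ in (2) for each.

For the first bound, let $E$ consist of the $N=\binom s2$ pairs in $U$, with $v_{\{i,j\}}=v(x_i,x_j)$. Take $\lambda$ so small that $\sqrt{\lambda N}\|w\|\le1$ for all the chosen $w$. Apply Lemma 1 with $\tau=(48\log N)^{-2}$.

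Label $U$ uniformly at random. The functions $\chi_e$ are orthonormal, so each $(P\chi)_e$ is a polynomial of degree two with second moment at most $\tau$. Bonami's inequality [20, Theorem 9.21] states that such a polynomial $X$ satisfies $\|X\|_{L^q}\le(q-1)\|X\|_{L^2}$ for $q\ge2$. With $q=1+\log N$, we get
$$\mathbb E\|P\chi\|_\infty\le N^{1/q}(q-1)\sqrt\tau\le1/16.$$
Thus Lemma 2 applies with $G=\chi$ to some labeling of $U$, and gives $t\ge(N-2D/\tau)/48-1$. Hence $N\le CD\log^2N+48(t+1)$, which implies $s\le C(\sqrt D\log D+\sqrt t)$.

For the second bound, call $a\in\mathbb N_k$ *good* for a chosen $(y,w)$ if the pairs containing $a$ have total loss at most $4t/k$. At least half of the indices are good for each $(y,w)$. So some $a$ is good for at least $2^{s-1}$ of them. For each of these, $y$ differs from $(\operatorname{sgn}F_{y_aw}(x_a,x_j))_j$ in at most $4t/k+1$ places. Signs of a $D$-dimensional space of functions have VC dimension at most $D$, so Sauer's lemma gives
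$$2^{s-1}\le\sum_{i\le D}\binom si\cdot\sum_{i\le4t/k+1}\binom si.$$
If $s\ge20\max(D,4t/k+1)$, each sum is at most $2^{0.3s}$, a contradiction. □

The following refinement of the one-inclusion lemma [12] treats all levels $t$ at once. It uses Haussler's shifting argument [11].

**Lemma 4.** *Let $\ell$ be any real function on $\{\pm1\}^k$, and let $V(y)$ be the VC dimension of $\{y':\ell(y')\le\ell(y)\}$. The edges of the cube can be oriented so that every $y$ has out-degree at most $V(y)$.*

*Proof.* By Hall's theorem, it suffices to show that each vertex set $H$ spans at most $\sum_{y\in H}V(y)$ edges. List $H$ as $y^1,\dots,y^r$ in nondecreasing order of $\ell$, and put $H_j=\{y^1,\dots,y^j\}$.

Shifting a set in coordinate $i$ changes that coordinate from $+1$ to $-1$ in each member whose image is not already present. This preserves cardinality, does not increase VC dimension, and does not decrease the number of spanned edges [11]. It also preserves inclusions, as one checks on each edge in direction $i$.

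Apply the same shifts to all the $H_j$ until none can change. The resulting sets $H_j'$ are nested and closed downward. The single member of $H_j'\setminus H_{j-1}'$ has at most $V(y^j)$ positive coordinates, because $H_j'$ shatters them. The number of edges in $H_r'$ equals the total number of positive coordinates of its members. This proves the claim. □

**Theorem 5.** *For every pair model of dimension at most $D$, where $D\ge2$, there is a learner such that, for all $\rho$ and $n$,*
$$\mathbb E\,\mathcal R(h_{\boldsymbol z})\le C\min\Big\{\sqrt\eta+\frac{\sqrt D\log D}{n},\ \eta+\frac Dn\Big\},\qquad\eta=\inf_w\mathcal E(w).$$
*The learner does not need to know $\eta$.*

*Proof.* Insert the test input at a uniformly random position among the training inputs, giving $k=n+1$ points. Orient the cube by Lemma 4, applied to (2). The orientation depends on the inputs only. The two possible test labels determine an edge, and we predict according to its head.

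An error occurs exactly when the true labeling $Y$ is the tail. The test position is independent of the $k$ labeled examples, so the error probability is at most $\mathbb EV(Y)/k$. Moreover $\mathbb E\ell(Y)\le\binom k2\eta$. Lemma 3 and Jensen's inequality finish the proof. □

Apart from the logarithm, every term of this bound is necessary for multi-modal metrics.

**Theorem 6.** *Consider model (1) on $\mathbb R^{md}$, with $D=md(d+1)/2+1$. For all $m,d,n\ge1$, every $\eta\in[0,1]$ and every learner, there is a finitely supported $\rho$ with deterministic labels such that some PSD metric has $\mathcal E\le\eta$, while*
$$\mathbb E\,\mathcal R(h_{\boldsymbol z})\ge c\min\Big\{1,\ \sqrt\eta+\frac{\sqrt D}{n},\ \eta+\frac Dn\Big\}.\tag{3}$$
*This holds even if the learner knows the distribution of the inputs.*

*Proof.* Take distinct points $x_0,\dots,x_k$ and $\alpha\le\min\{1/2,k/(2n)\}$. Put mass $1-\alpha$ on $(x_0,+1)$ and mass $\alpha/k$ on each $(x_i,y_i)$. For uniformly random $y_1,\dots,y_k$, every learner has average error at least
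$$\frac\alpha2\Big(1-\frac\alpha k\Big)^n\ge\frac\alpha4.\tag{4}$$
We give three constructions. In each, the points do not depend on the labels. Also $b\ge1$, so a point paired with itself has no loss.

*(a) Zero risk with $k\ge cd\sqrt m$.* Suppose $d\ge2$. Let $t\ge2$ be the largest integer with $\binom t2\le m$, and take $t$ blocks of $\lfloor d/2\rfloor$ points. Assign one modality to each pair of blocks. In this modality, the points of the two blocks are distinct standard basis vectors, and all other points are zero. Unused modalities are zero.

For every pair of points $\{i,j\}$, choose one modality in which both are nonzero, and set the two corresponding entries of $M^l$ to $y_iy_j/2$. Set all diagonal entries to $d$ and the remaining entries to zero. The matrices are diagonally dominant, hence PSD. For $i\ne j$, we have $d_M(x_i,x_j)=2d(t-1)-y_iy_j$. So $b=2d(t-1)$ gives zero risk.

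If $d=1$ and $m\ge2$, take $t$ points, where $t$ is maximal with $t(t-1)\le m$. For each $i<j$, use two modalities in which $(x_i,x_j)$ equals $(1,1)$ and $(1,-1)$, respectively, and the other points vanish. Give weight $1/2$ to the one whose second entry is $y_iy_j$, and weight zero to the other. Then $b=t-1$ gives zero risk. If $m=d=1$, use $x_0=0$, $x_1=1$, $M=1-y_1$ and $b=1$.

In all cases, (4) gives the lower bound $c\min\{1,\sqrt D/n\}$.

*(b) Risk $O(\alpha^2)$ with $k\ge cmd^2$.* Suppose $d\ge3$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. For each modality $l$ and each pair $\{s,t\}\subset\mathbb N_{d-1}$, take the point equal to $\mathbf e_s+\mathbf e_t$ in modality $l$ and zero elsewhere. If its label is $y$, put $M^l_{st}=M^l_{ts}=-y/2$. Let the diagonal of $M^l$ be $(d,\dots,d,2d)$, and let its other entries vanish. These matrices are PSD.

Let $x_0$ equal $\mathbf e_d$ in the first modality and zero elsewhere, and let $b=4d$. Then $F_w(x_0,x_i)=y_i$, so pairs containing $x_0$ have no loss. For two other points, $|F_w|\le6$ if their supports are disjoint, and $|F_w|\le4d$ otherwise. The supports of two uniformly chosen points meet with probability at most $4/(d-1)\le6/d$. Hence $\mathcal E\le31\alpha^2$.

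If $d\le2$, let $x_0=0$, and for $l\in\mathbb N_m$ let $x_l$ equal $\mathbf e_1$ in modality $l$ and zero elsewhere. Then $M^l=(1-y_l)I$ and $b=1$ give $\mathcal E\le4\alpha^2$.

In both cases, (4) gives the lower bound $c\min\{\sqrt\eta,D/n\}$.

*(c) Risk $O(\alpha)$ with $k=n$.* For arbitrary points, $M=0$ and $b=1$ give $\mathcal E\le4\alpha$. Thus (4) gives the lower bound $\eta/16$.

The largest of these three lower bounds is at least a constant times the minimum in (3). □

## 4 Learning in polynomial time

The learner of Theorem 5 examines exponentially many labelings. We now construct an efficient learner, and we allow $\mathcal H$ to be infinite-dimensional. Throughout this section, $\|v(x,x')\|\le1$ and a bound $B\ge1$ is given.

**Definition 1.** For a finitely supported probability measure $\nu$ on $\mathcal X\times\mathcal X$, let $\Sigma_\nu=\int v\otimes v\,\mathrm d\nu$. The *effective dimension* at scale $B$ is
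$$D_B=\sup_\nu\operatorname{Tr}\big(\Sigma_\nu(\Sigma_\nu+B^{-2}I)^{-1}\big).$$

Clearly $D_B\le\min\{\dim\mathcal H,B^2\}$. The learner is given a number $D\ge\max\{D_B,2\}$. We count time in the real-number model. Arithmetic, elementary functions, random draws and inner products of two pair features have unit cost, and symmetric eigendecomposition has polynomial cost.

### 4.1 Predicting one hidden label

Fix a sufficiently large absolute constant $C_1$, and then a sufficiently large $C_2$. Set
$$k=\lceil C_2\sqrt D\log^2D\rceil,\qquad L=C_1\log k,\qquad J=\lfloor23k/L^2\rfloor+1,$$
$$\kappa=\frac1{408L^2},\qquad\tau=\frac1{(210L^2)^2},\qquad\lambda=\Big(\frac{k}{1000B}\Big)^2.$$
We are given $x_1,\dots,x_k$. Each pair $e=\{i,j\}$ carries a known vector $v_e$, equal to $v(x_i,x_j)$ or to zero. Call a labeling $y\in\{\pm1\}^k$ *admissible* if
$$\sum_e[1-\chi_e\langle w,v_e\rangle]_+\le k^2/1000\quad\text{for some }w\text{ with }\|w\|\le B.\tag{5}$$

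The procedure below tries to build the certificate of Lemma 2. For admissible labels it cannot succeed, and each failed attempt reveals something about them.

It receives a vector $\xi\in\mathbb R^k$. It maintains a vector $p\in\mathbb R^k$ and a symmetric $k\times k$ matrix $W$, and it accesses $\xi$ only through the following tests.

**Definition 2.** Let $\sigma(t)=1/(1+\exp(-t))$. A *test* of a function $q$ answers yes with probability $\sigma(q(\xi)-2L)$, using fresh randomness, and no otherwise. We use two kinds:

- The *linear test* of a unit vector $a$ has $q(\xi)=\langle a,\xi-p\rangle$.
- The *quadratic test* of a symmetric matrix $A$ with zero diagonal and $\|A\|_F=1$ has $q(\xi)=\langle A,(\xi-p)(\xi-p)^\top-W\rangle/(6L)$.

An answer is *accurate for $y$* if it is yes and $q(y)\ge L$, or if it is no and $q(y)\le3L$.

**Procedure.** Start from $p=0$ and $W=0$, and run at most $J$ rounds of the following steps. All arbitrary choices are made by a fixed rule.

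1. If $|p_i|>1/2$ for more than $k/2$ indices, stop.
2. Take an orthonormal eigenbasis of $W$. Make the linear tests of its vectors and their negatives. If all answers are no, replace by zero every eigenvalue of $W$ of modulus greater than $18L^2$.
3. Let $E$ be the set of pairs $\{i,j\}$ with $|p_i|,|p_j|\le1/2$ and $|W_{ij}|\le1/8$. Obtain $P$ from Lemma 1. For $e\in E$, let $A_e$ be the symmetric matrix with entries $P_{e,\{i,j\}}$ for $\{i,j\}\in E$, and zero elsewhere. Make the linear tests of $\pm a/\|a\|$ for every nonzero row $a$ of every $A_e$.
4. Make the quadratic tests of $\pm A_e/\|A_e\|_F$ for all nonzero $A_e$. If all answers are no, stop.

The first yes in a round ends that round at once. According to whether a vector $a$ or a matrix $A$ was tested, we update
$$p\leftarrow p+L(I-\kappa W)^{-1}a\qquad\text{or}\qquad W\leftarrow W+6L^2A.\tag{6}$$
The output $h(\xi)$ is the final $p$, with its coordinates clipped to $[-1,1]$.

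Every matrix update is preceded in its round by the truncation in step 2. Hence $\|W\|_{\rm op}\le24L^2$ and $\|\kappa W\|_{\rm op}\le1/17$ at all times, and (6) is well defined.

**Lemma 7.** *If $y$ is admissible and every answer in a run is accurate for $y$, then the output satisfies $\langle y,h\rangle\ge k/32$.*

*Proof.* Write $u=y-p$, and consider
$$\Psi=u^\top(I-\kappa W)u+\frac\kappa2\|W\|_F^2.$$
Initially $\Psi=k$, and always
$$\Psi\ge\frac{16}{17}\|u\|^2+\frac\kappa2\|W\|_F^2.\tag{7}$$

A vector update has $\langle a,u\rangle\ge L$. It changes $\Psi$ by
$$-2L\langle a,u\rangle+L^2a^\top(I-\kappa W)^{-1}a\le-\tfrac{15}{16}L^2.$$
A matrix update has $\langle A,uu^\top-W\rangle\ge6L^2$. It changes $\Psi$ by
$$-6\kappa L^2\langle A,uu^\top-W\rangle+18\kappa L^4\le-18\kappa L^4\le-L^2/23.$$
When step 2 removes an eigenvalue $\mu$ with eigenvector $\theta$, we have $\langle\theta,u\rangle^2\le9L^2\le|\mu|/2$. The change in $\Psi$ is then $\kappa\mu\langle\theta,u\rangle^2-\kappa\mu^2/2\le0$.

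Thus $0\le\Psi\le k$ throughout, and fewer than $J$ rounds end with a yes. The procedure therefore stops at step 1 or at step 4.

Suppose it stops at step 4. By (7), $\|W\|_F^2\le816L^2k$, so at most $CL^2k$ pairs have $|W_{ij}|>1/8$. At least $k/2$ indices have $|p_i|\le1/2$. For large $C_2$, it follows that $|E|\ge k^2/9$.

Let $\nu$ be uniform on the $k^2$ ordered pairs $(x_i,x_j)$. Then $S_\omega\preceq k^2\Sigma_\nu$, so
$$\operatorname{Tr}P\le\operatorname{Tr}\big(\Sigma_\nu(\Sigma_\nu+10^{-6}B^{-2}I)^{-1}\big)\le10^6D.$$
By Lemma 1, at most $CDL^4$ weights differ from $1$. Our choice of $k$ then gives $N_1\ge k^2/10$.

Put $G_{\{i,j\}}=u_iu_j-W_{ij}$ on $E$. At every endpoint of a pair in $E$ we have $y_iu_i\in[1/2,3/2]$. Hence $1/8\le\chi_eG_e\le5/2$. Since all quadratic tests answered no,
$$|(PG)_e|=\tfrac12|\langle A_e,uu^\top-W\rangle|\le9L^2\|A_e\|_F\le9L^2\sqrt{2\tau}\le1/16.$$
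By Lemma 2, every $w$ with $\|w\|\le B$ has loss at least $k^2/480-k^2/1000>k^2/1000$. This contradicts (5).

So the procedure stops at step 1, and $\|h\|^2\ge k/8$. Clipping does not increase the distance to $y$, so (7) gives $\|y-h\|^2\le17k/16$. Therefore
$$2\langle y,h\rangle=k+\|h\|^2-\|y-h\|^2\ge k/16.\qquad\square$$

We next show that the output changes little, on average, when one label is withheld. Let $y^{(i)}$ denote $y$ with its $i$-th coordinate replaced by zero.

**Lemma 8.** *If $y$ is admissible, then*
$$\frac1k\sum_{i=1}^k\mathbb E\big[y_i\,h_i(y^{(i)})\big]\ge\frac1{64}.$$

*Proof.* A run makes at most $2k^4$ tests. On input $y$, each answer is inaccurate for $y$ with conditional probability at most $\exp(-L)$. So the probability $\delta_0$ of any inaccurate answer is at most $2k^4\exp(-L)$.

The previous answers determine the next test, and the full sequence of answers determines the output. Cut this sequence just after its first answer that is inaccurate for $y$, if there is one. Let $Q$ and $Q_i$ be the laws of the resulting sequence on inputs $y$ and $y^{(i)}$.

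We claim that every test made after only accurate answers satisfies
$$\sum_{i=1}^k\Delta_i^2\le1,\qquad\Delta_i=q(y^{(i)})-q(y).\tag{8}$$
For a linear test, the sum is $\|a\|^2=1$. For a quadratic test, $A$ has zero diagonal, so $|\Delta_i|=|(Au)_i|/(3L)$ with $u=y-p$. Step 3 of the same round gives $|(Au)_i|\le3L\|A_{i\cdot}\|$, where $A_{i\cdot}$ is the $i$-th row. Since $\|A\|_F=1$, (8) follows.

Let $\varphi(t)=\log(1+\exp t)$. We have $\varphi''\le\sigma$, and $\sigma(t+s)\le\exp(1)\sigma(t)$ for $|s|\le1$. For $|\Delta|\le1$, Taylor's theorem therefore bounds the Kullback–Leibler divergence:
$$\mathrm{KL}\big(\mathrm{Ber}(\sigma(t))\,\|\,\mathrm{Ber}(\sigma(t+\Delta))\big)=\varphi(t+\Delta)-\varphi(t)-\Delta\varphi'(t)\le2\Delta^2\sigma(t).$$
With $t=q(y)-2L$, the number $\sigma(t)$ is the conditional probability of a yes under $Q$. The chain rule and (8) give
$$\sum_i\mathrm{KL}(Q\,\|\,Q_i)\le2\,\mathbb E_Q[\text{number of yes answers}]\le2J.$$
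By Pinsker's and Jensen's inequalities, the total variation distances satisfy $k^{-1}\sum_i\mathrm{TV}(Q,Q_i)\le\sqrt{J/k}$.

If two cut sequences agree and contain no inaccurate answer, then both are complete and give the same output. Hence the runs on $y$ and $y^{(i)}$ can be coupled so that their outputs differ with probability at most $\mathrm{TV}(Q,Q_i)+\delta_0$. Lemma 7 now gives
$$\frac1k\sum_i\mathbb E\big[y_ih_i(y^{(i)})\big]\ge\frac1{32}-4\delta_0-2\sqrt{J/k}.$$
This is at least $1/64$ for large $C_1$ and $C_2$. □

### 4.2 The classifier

We amplify this advantage by smooth boosting, as in [2], and bound the error by sample compression [18].

**Theorem 9.** *Let $v$ be a pair model with $\|v\|\le1$. Let $B\ge1$, $D\ge\max\{D_B,2\}$, $n\ge2$ and $0<\delta<1$ be given. There is a randomized learner, with training and prediction time polynomial in $n$ and $\log B$, such that with probability at least $1-\delta$,*
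$$\mathcal R(h_{\boldsymbol z})\le C\sqrt{\min_{\|w\|\le B}\mathcal E_{\boldsymbol z}(w)}+C\,\frac{\sqrt D\,\log^2D\,\log n\,\log(n/\delta)}{n}.\tag{9}$$
*In particular, for $\delta=1/n$,*
$$\mathbb E\,\mathcal R(h_{\boldsymbol z})\le C\sqrt{\inf_{\|w\|\le B}\mathcal E(w)}+C\,\frac{\sqrt D\,\log^2D\,\log^2n}{n}.\tag{10}$$

*Proof.* Let $T=\lceil C_3\log(n/\delta)\rceil$, with $C_3$ large. If $kT>n/2$, a constant classifier satisfies (9), so assume $kT\le n/2$.

*Construction.* Draw independent seeds $\zeta_1,\dots,\zeta_T$. Each contains a uniform position in $\mathbb N_k$ and the random numbers for one run of the procedure.

A seed and a list of $k-1$ training indices define a function from $\mathcal X$ to $[-1,1]$. To evaluate it at $x$, insert $x$ into the list at the given position, with label $0$. Run the procedure and return that coordinate of its output.

Whenever two positions carry the same training index, we set their vector $v_e$ to zero. A new input counts as a new index. We can also evaluate the function *at a training index* $i$, by inserting that index. If $i$ is not in the list, this agrees with evaluation at $x_i$.

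For $s\in\mathbb N_n$, let $\mathcal S_s$ be the set of probability vectors on $\mathbb N_n$ with all entries at most $1/s$. Put $\beta=\sqrt{(\log n)/T}$. For each $s$, and for $t=1,\dots,T$, define
$$\nu_t=\arg\min_{\nu\in\mathcal S_s}\Big\{\beta\sum_{r<t}\langle\nu,g_r\rangle+\sum_i\nu(i)\log\nu(i)\Big\}.$$
Draw $k-1$ indices independently from $\nu_t$. Let $f_t$ be the function defined by this list and $\zeta_t$, and put $g_t(i)=y_if_t(i)$. This produces a classifier $\operatorname{sgn}\sum_tf_t$ for each $s$. Return the one with the fewest training errors.

The vector $\nu_t$ has entries $\min\{1/s,\gamma\exp(-\beta\sum_{r<t}g_r(i))\}$, and the normalizer $\gamma$ is found by sorting. In Lemma 1 we have $\log\det(I+K_{\mathbf 1}/\lambda)\le k^2\log(1+1/\lambda)$. The bound on the running time follows.

*Training error.* Condition on $\boldsymbol z$. Let $w$ attain the minimum $\hat\eta$ in (9), and set $s=\lceil C_4(1+n\sqrt{\hat\eta})\rceil$. We show that, with probability at least $1-\delta/2$, the output makes at most $s+kT$ training errors. We may assume $s\le n$.

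For two independent indices drawn from any $\nu\in\mathcal S_s$, the expected hinge loss of $w$ is at most $1/s+n^2\hat\eta/s^2$. The first term accounts for repeated indices, whose loss is $1$. For large $C_4$, Markov's inequality shows that a list of $k$ such indices is admissible with probability at least $255/256$.

A list of $k-1$ independent indices, with another inserted at a uniform position, is a list of $k$ independent indices with an independent marked position. Lemma 8 therefore gives
$$\mathbb E\big[\langle\nu_t,g_t\rangle\mid\text{rounds before }t\big]\ge\frac{255}{256}\cdot\frac1{64}-\frac1{256}\ge\frac1{128}.$$
By Azuma's inequality, $\sum_t\langle\nu_t,g_t\rangle\ge T/256$ with probability at least $1-\delta/2$.

The regret bound for entropic regularization [21, Theorem 2.11] states that, for any $g_t\in[-1,1]^n$ and all $\nu\in\mathcal S_s$,
$$\sum_t\langle\nu,g_t\rangle\ge\sum_t\langle\nu_t,g_t\rangle-2\sqrt{T\log n}.$$
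For large $C_3$, the right side is positive on the event above. Taking $\nu$ uniform on any $s$ indices shows that fewer than $s$ indices have $\sum_tg_t(i)\le0$. At most $kT$ indices occur in the lists, so the claim follows.

*True error.* Condition on the seeds. Every possible output is described by one of at most $n^{kT}$ sequences of indices. For a fixed sequence, the classifier depends only on the examples it names. At least $n/2$ other examples are independent of it.

A binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $\exp(-\mu/8)$. By a union bound, with probability at least $1-\delta/2$, every possible output $h$ satisfies
$$\mathcal R(h)\le\frac4n\,\#\{i:h(x_i)\ne y_i\}+\frac{16}n\big(kT\log n+\log(2/\delta)\big).$$
This proves (9). Jensen's inequality and $\mathbb E\,\mathcal E_{\boldsymbol z}(w)=\mathcal E(w)$ give (10). □

### 4.3 Specific examples

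Let $\phi_l$ be the feature map of a kernel on modality $l$, with $\|\phi_l\|\le1$. Put $a_l=\phi_l(x^l)-\phi_l(x'^l)$ and
$$v(x,x')=(16m+1)^{-1/2}\,(1,-a_1\otimes a_1,\dots,-a_m\otimes a_m).$$
Then $\|v\|\le1$, and an inner product of pair features takes $O(m)$ kernel evaluations. The function $b-\sum_l\langle a_l,M^la_l\rangle$ equals $F_w$, where $\|w\|^2=(16m+1)(b^2+\sum_l\|M^l\|_F^2)$.

**Example 1.** *For model (1) with $\|x^l\|\le1$, we have $D_B\le md(d+1)/2+1$ for every $B$. Let $(M_{\boldsymbol z},b_{\boldsymbol z})$ be any learned metric with $\|w\|\le B$, for instance the output of a regularization scheme in [17]. Then the classifier of Theorem 9 satisfies, with probability at least $1-\delta$,*
$$\mathcal R(h_{\boldsymbol z})\le C\sqrt{\mathcal E_{\boldsymbol z}(M_{\boldsymbol z},b_{\boldsymbol z})}+C\,\frac{d\sqrt m\,\log^2(2md)\,\log n\,\log(n/\delta)}{n}.$$

This is immediate from (9). The second term involves neither the regularizer nor the regularization parameter.

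**Example 2.** *Suppose that the range of each $\phi_l$ lies within distance $1/B$ of a subspace of dimension $r\ge1$. Then $D_B\le mr(r+1)/2+3$, so Theorem 9 applies with $\sqrt D=2r\sqrt m$.*

*Proof.* Let $\Pi_l$ be the projection onto the subspace. Since $\|a_l\|\le2$ and $\|a_l-\Pi_la_l\|\le2/B$,
$$\|a_l\otimes a_l-\Pi_la_l\otimes\Pi_la_l\|^2=\|a_l\|^4-\|\Pi_la_l\|^4\le32/B^2.$$
Thus $v$ lies within squared distance $2/B^2$ of a subspace of dimension $r'=mr(r+1)/2+1$. The eigenvalues of $\Sigma_\nu$ beyond the first $r'$ therefore sum to at most $2/B^2$. Hence $D_B\le r'+2$. □

**Example 3.** *For the kernel $\exp(-\|x^l-x'^l\|^2/2)$ on the unit ball of $\mathbb R^d$, Example 2 applies with $r\le(C\log2B)^d$.*

*Proof.* Take $\phi_l(x)=\exp(-\|x\|^2/2)(x^{\otimes j}/\sqrt{j!})_{j\ge0}$. The components with $j\ge q$ have total squared norm at most $1/q!$, and the others span a space of dimension at most $q^d$. Choose the least $q\ge1$ with $q!\ge B^2$. □

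## 5 Discussions

**The learning curve has a plateau.** For $0<\eta\le1$, Theorems 5 and 6 give the regimes in Table 1. The error first falls at the square-root rate. It then stays at order $\sqrt\eta$ while the sample grows by a factor of about $\sqrt D$.

| range of $n$ | $[\sqrt D,\sqrt{D/\eta}]$ | $[\sqrt{D/\eta},D/\sqrt\eta]$ | $[D/\sqrt\eta,D/\eta]$ | $[D/\eta,\infty)$ |
|---|---|---|---|---|
| error | $\sqrt D/n$ | $\sqrt\eta$ | $D/n$ | $\eta$ |

Table 1: Minimax classification error for model (1), up to a factor $C\log D$.

**The value of the multi-modal structure.** A single Mahalanobis metric on the concatenated input is model (1) with one modality of dimension $md$. At zero risk and small $\varepsilon$, Theorem 6 shows that it requires order $md/\varepsilon$ examples. Knowing that the metric is a sum over modalities reduces this to $d\sqrt m/\varepsilon$, up to a logarithm, and no further.

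**Returning a metric.** Any classifier $h$ defines the pair function $1-\frac12(h(x)-h(x'))^2$, whose pairwise hinge risk is at most $4\mathcal R(h)$. Our upper bounds thus also control the risk in [17], if the learned distance may lie outside model (1). At zero risk, unlabeled inputs allow us to stay inside the model. We make no claim of efficiency for this step.

**Corollary 1.** *Suppose that some PSD metric in model (1) has zero risk, and let $D=md(d+1)/2+1$. We are given $k\ge2$ independent inputs, of which $n\ge1$ are labeled. Choose any PSD $(M,b)$ that has zero empirical error on all $k$ points for some completion of the labels. With probability at least $1-\delta$,*
$$\Pr\{yy'(b-d_M(x,x'))\le0\}\le C\,\frac{\sqrt D\log D\log k+\log(2/\delta)}{n}+C\,\frac{D\log k}{k}.$$

*Proof.* By exchangeability, we may condition on the $k$ examples and regard the labeled ones as a uniform $n$-subset. Lemma 3 and Sauer's lemma give at most $(k+1)^{C\sqrt D\log D}$ labelings of zero loss. A labeling with more than $\varepsilon k$ errors agrees with the observed labels with probability at most $\exp(-\varepsilon n)$.

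So, with probability at least $1-\delta/2$, the completion has at most $\varepsilon k$ errors, where $\varepsilon$ has the order of the first term above. The metric then misjudges at most $\varepsilon k$ of $\lfloor k/2\rfloor$ fixed disjoint pairs.

These pairs are independent, and the error sets have VC dimension at most $D$. By the relative deviation bound [4, Theorem 5.1], with probability at least $1-\delta/2$, every such set has probability at most twice its empirical frequency plus $C(D\log k+\log(2/\delta))/k$. □

## 6 Conclusions

For two classes, we have determined up to one logarithm how much classification accuracy a multi-modal metric of small pairwise hinge risk guarantees. For bounded features and a given norm bound, we have attained the square-root part of this rate in polynomial time, up to logarithms, also with kernels. The constants are large, and the algorithm is not meant for practice in its present form.

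Three questions remain open. The first is whether the factor $\log D$ in Theorem 5 can be removed. The second is whether a square-root law holds when only the pairwise zero-one error is small, since Lemma 2 uses the hinge loss to control large violations. The third is to find the correct dependence on the number of classes.

## References

[1] M.-F. Balcan, A. Blum, and N. Srebro. Improved guarantees for learning via similarity functions. In *COLT*, 2008.

[2] B. Barak, M. Hardt, and S. Kale. The uniform hardcore lemma via approximate Bregman projections. In *SODA*, 2009.

[3] A. Bellet, A. Habrard, and M. Sebban. Similarity learning for provably accurate sparse linear classification. In *ICML*, 2012.

[4] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 9:323–375, 2005.

[5] Q. Cao, Z.-C. Guo, and Y. Ying. Generalization bounds for metric and similarity learning. *Mach. Learn.*, 102:115–132, 2016.

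[6] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *ITCS*, 2015.

[7] V. Feldman and T. Steinke. Calibrating noise to variance in adaptive data analysis. In *COLT*, 2018.

[8] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 65:612–625, 2002.

[9] Z.-C. Guo and Y. Ying. Guaranteed classification via regularized similarity learning. *Neural Comput.*, 26:497–522, 2014.

[10] M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

[11] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 69:217–232, 1995.

[12] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Inform. Comput.*, 115:248–292, 1994.

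[13] R. Huusari, H. Kadri, and C. Capponi. Multi-view metric learning in vector-valued kernel spaces. In *AISTATS*, 2018.

[14] L. Jain, B. Mason, and R. Nowak. Learning low-dimensional metrics. *arXiv:1709.06171*, 2017.

[15] H. Kaplan, Y. Mansour, and U. Stemmer. The sparse vector technique, revisited. In *COLT*, 2021.

[16] P. Kar. Generalization guarantees for a binary classification framework for two-stage multiple kernel learning. *arXiv:1302.0406*, 2013.

[17] Y. Lei and Y. Ying. Generalization analysis of multi-modal metric learning. *Anal. Appl.*, 14:503–521, 2016.

[18] N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

[19] B. McFee and G. Lanckriet. Learning multi-modal similarity. *J. Mach. Learn. Res.*, 12:491–523, 2011.

[20] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge Univ. Press, 2014.

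[21] S. Shalev-Shwartz. Online learning and online convex optimization. *Found. Trends Mach. Learn.*, 4:107–194, 2012.

[22] G. Tatli, Y. Chen, B. Mason, R. Nowak, and R. K. Vinayak. Metric learning in an RKHS. *arXiv:2508.04476*, 2025.

[23] N. Verma and K. Branson. Sample complexity of learning Mahalanobis distance metrics. In *NIPS*, 2015.

[24] Y. Ying and C. Campbell. Rademacher chaos complexities for learning the kernel problem. *Neural Comput.*, 22:2858–2886, 2010.

[25] R. Zhou, X. Zhang, and L. Liu. Quantifying multimodal capabilities: formal generalization guarantees in pairwise metric learning. *arXiv:2605.01424*, 2026.
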